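\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\bf Optimal High-Probability Rates for Ill-Conditioned Problems\\ via Batched Steps and Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A batched gradient method divides $T$ samples among $K$ updates and queries a single point between consecutive updates. For strongly convex objectives in dimension $d$ with condition number $\kappa$, accelerated methods attain the optimal statistical error with roughly $\sqrt\kappa$ updates. Cutting-plane methods need only about $d$ updates, but their error is $d$ times larger. We introduce \texttt{Batched Step-or-Cut}, which attains the optimal high-probability error $\mathcal O(\sigma^2\log(1/\delta)/(\mu T))$ with $\tO(d^2)$ updates. The constant in the error is universal, and $\kappa$ affects the number of updates only through logarithms. The method requires smoothness only at the optimum. For the same function class, we prove that about $d^{8/7}$ updates are necessary. The noiseless and statistical complexities therefore do not add, which answers a question of Marsden, O'Carroll, Sidford and Zhang in the negative. The upper bound carries over to heterogeneous federated learning with a linear speedup.
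\end{abstract}

\section{Introduction}
We study the minimization of a $\mu$-strongly convex function $f:\R^d\to\R$ from stochastic gradients. Samples taken at one point can be processed in parallel, whereas each change of that point costs a sequential update or a round of communication. A good method should therefore be economical in both samples and updates, and its guarantee should hold with high probability.

Zhu, Heath and Mitra~\cite{ZHM} analyzed \texttt{Batched SGD} from this viewpoint. Let $f$ be $L$-smooth, let $\kappa=L/\mu$, and let the noise be norm-sub-Gaussian with proxy $\sigma^2$. Their Theorem~1 states that $K=4\kappa\log T$ updates reduce an initial gap $r^{(0)}$ to
\begin{equation}\label{eq:source}
\frac{r^{(0)}}{T}+\mathcal O\Big(\frac{\kappa\sigma^2}{\mu T}\log T\,\log\frac{2dT}{\delta}\Big)
\end{equation}
with probability $1-\delta$. The condition number multiplies both the error and the number of updates.

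The factor $\kappa$ in the error is known to be avoidable. It is absent from the last-iterate bounds of Liu and Zhou~\cite{LZ}, and accelerated methods reach the rate $\sigma^2/(\mu T)$ with $\tO(\sqrt\kappa)$ updates~\cite{Lan,GL,WPS}. In high dimension, no method needs substantially fewer~\cite{NY}. In moderate dimension, however, the noiseless problem can be solved with $\tO(d)$ updates by the center-of-gravity method~\cite{Levin,Newman}. Noisy versions of cutting-plane methods~\cite{FGV,GGE} estimate every cut to the final accuracy, which costs a factor of at least $d$ in samples.

The closest work to ours is that of Marsden, O'Carroll, Sidford and Zhang~\cite{MOSZ}. They remove this factor when the noise is isotropic. They also ask whether a variance bound alone allows $\tO(d+\sigma^2R^2/\varepsilon^2)$ queries for Lipschitz convex problems of radius $R$ and accuracy $\varepsilon$. Such a sum of a noiseless term and a statistical term is the usual pattern in dimension-free theory~\cite{Foster}. Our contributions are as follows.

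$\bullet$ \textbf{Optimal Error with Polylogarithmic Dependence on $\kappa$.} Once $K$ exceeds $d$ by logarithmic factors, our method has error
\[
\frac{r^{(0)}}T+\frac{\sigma^2}{\mu T}\Big[\mathcal O\Big(\log\frac2\delta\Big)+\tO\Big(\frac{d^2}{K}\Big)\Big]
\]
(Theorem~\ref{thm:upper}). To our knowledge, it is the first to attain the optimal error, with a universal constant, using a number of updates polynomial in $d$ and $\log\kappa$. Together with acceleration, it replaces the noise term in~\eqref{eq:source} by $\mathcal O(\sigma^2\log(2/\delta)/(\mu T))$ and the number of updates by $\tO(\min\{\sqrt\kappa,d^2\})$ (Corollary~\ref{cor:main}).

$\bullet$ \textbf{A Superlinear Lower Bound.} In the class covered by Theorem~\ref{thm:upper}, every method with $\tO(d)$ updates loses a factor of about $d$ in the error, and the optimal error requires $\tilde\Omega(d^{8/7})$ updates (Theorem~\ref{thm:lower}). The construction also rules out the bound proposed in~\cite{MOSZ}.

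$\bullet$ \textbf{Federated Learning.} With $M$ arbitrarily heterogeneous agents, the same number of communication rounds, up to logarithms of $M$, yields an error that is $M$ times smaller (Theorem~\ref{thm:fl}).

Throughout, $c$ and $C$ denote positive universal constants, and $\tO,\tilde\Omega$ hide powers of logarithms of the problem parameters.

\section{Problem Formulation and Motivation}
Let $x^*$ minimize $f$ and write $r(x)=f(x)-f(x^*)$. The norm $\norm\cdot$ is Euclidean. If $f$ is not differentiable, $\nabla f$ denotes a fixed measurable choice of subgradient. A query at $x$ returns $g(x,\xi)$, where $\xi$ is a fresh independent sample.

\begin{problem}
A $(K,T)$-batched method starts from $x^{(0)}$ and requests at most $K$ batches containing at most $T$ samples in total. All samples of a batch are taken at one point. The point and the batch size may depend on earlier observations and on private randomness. Find such a method whose final point $x^{(K)}$ has a small gap $r^{(K)}:=r(x^{(K)})$ with probability at least $1-\delta$.
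\end{problem}

\begin{assumption}[Smoothness at the Optimum]\label{a:smooth}
For all $x$, we have $r(x)\le\frac L2\norm{x-x^*}^2$.
\end{assumption}
\begin{assumption}[Strong Convexity]\label{a:sc}
For all $x,y$, we have $f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}+\frac\mu2\norm{y-x}^2$.
\end{assumption}
\begin{assumption}[Unbiased Norm-Sub-Gaussian Noise]\label{a:noise}
For all $x$, we have $\E\, g(x,\xi)=\nabla f(x)$ and $\E\exp(\norm{g(x,\xi)-\nabla f(x)}^2/\sigma^2)\le e$.
\end{assumption}

Assumption~\ref{a:smooth}, which appears in~\cite{RSS}, is implied by $L$-smoothness. The other assumptions are those of~\cite{ZHM}. We keep the notation $\kappa=L/\mu$ and $r^{(0)}=r(x^{(0)})$.

We need two standard tools. The \emph{error} of a batch is its average gradient minus $\nabla f$ at the query point.

\begin{lemma}[Batch Errors]\label{lem:noise}
There is a universal $c_0$ with the following property. Let $\zeta$ be the average of $H$ independent centered vectors $X_i$ with $\E\exp(\norm{X_i}^2/\sigma^2)\le e$, and put $s^2=c_0\sigma^2/H$. Then $\E\exp(\norm\zeta^2/s^2)\le e$.

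Moreover, let $\zeta_1,\dots,\zeta_N$ be the errors of successive batches of size $H$, with $\zeta_t=0$ if the method decides not to draw batch $t$. Let $a_t$ be determined before batch $t$, with $\norm{a_t}\le A$. For $z>0$, each of the bounds
\[
\sum_t\norm{\zeta_t}^2\le s^2(N+z),\qquad \sum_t\ip{a_t}{\zeta_t}\le2sA\sqrt{Nz}
\]
holds with probability at least $1-e^{-z}$.
\end{lemma}
\begin{proof}
By~\cite[Theorem 2.1]{JN}, $\Prob(\norm\zeta\ge\sqrt2(1+z)\sigma/\sqrt H)\le e^{-z^2/3}$ for $z\ge0$. Integration gives the first claim. Jensen's inequality then gives $\E\exp(\lambda\norm\zeta^2)\le\exp(\lambda s^2)$ for $0\le\lambda\le s^{-2}$. For a centered vector, this implies $\E\exp\ip a\zeta\le\exp(s^2\norm a^2)$ for every $a$~\cite[Lemma 2.1]{LZ}. Apply these two moment bounds conditionally, one batch at a time, and use Chernoff's method.
\end{proof}

\begin{lemma}[Truncated Gaussians]\label{lem:lc}
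Let $Y$ be a Gaussian vector with covariance $I/\alpha$, conditioned on a convex set with nonempty interior. Denote the mean and covariance of $Y$ by $x$ and $\Sigma$. Put $\norm v_\Sigma^2=v^\top\Sigma v$ and $\Lambda(v)=\log\E\exp(-\ip v{Y-x})$. Then:
\begin{enumerate}
\item[(a)] $\norm v_\Sigma^2\le\norm v^2/\alpha$ and $\Lambda(v)\le\norm v^2/(2\alpha)$ for every $v$;
\item[(b)] $\Lambda(v)\le6\norm v_\Sigma^2$ if $\norm v_\Sigma\le1/2$;
\item[(c)] $\Prob(\ip v{Y-x}>\gamma)\ge1/5$ if $\norm v_\Sigma\ge8\gamma>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Conditioning a Gaussian on a convex set does not increase its covariance~\cite{BL}. The Hessian of $\Lambda$ is the covariance of an exponential tilt of $Y$, and such a tilt has the same form as $Y$. Hence $\nabla^2\Lambda\preceq I/\alpha$. Since $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$, part (a) follows.

For $v\ne0$, the variable $X=\ip v{Y-x}/\norm v_\Sigma$ is log-concave with mean zero and variance one. By~\cite[Lemmas 5.4, 5.5 and 5.7]{LV}, it has $\Prob(X\ge0)\ge1/e$, density at most $1$, and $\Prob(|X|>z)\le e^{1-z}$. The tail bound gives $\E|X|^j\le e\,j!$. Thus $\E e^{\lambda X}\le1+2e\lambda^2$ for $|\lambda|\le1/2$, which proves (b). Part (c) follows from $\Prob(X>1/8)\ge1/e-1/8>1/5$.
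\end{proof}

\subsection{Challenges in the Analysis}
Suppose that $x^*$ lies in a known ball of radius $R$ and that we seek accuracy $\varepsilon$. The statistically optimal budget is about $\sigma^2R^2/\varepsilon^2$ samples. This subsection is informal and ignores logarithms.

$\bullet$ \textbf{Why Do Cuts Waste Samples?} One incorrect cut can discard $x^*$, so errors in different cuts do not cancel. If the budget is divided among $d$ cuts, each must be moved outward by a safety margin of about $\sqrt d\,\varepsilon$ in function value. The method then stalls at that accuracy.

$\bullet$ \textbf{Why Do Gradient Steps Waste Updates?} Gradient steps use the noise linearly, so their errors do cancel. However, the step-size is limited by the steepest direction of $f$, and the number of steps grows polynomially with $\kappa$.

Our observation is that stalled cuts are still useful. When they stall, the gradient is small in a norm defined by the remaining set. In that geometry, about $d^2$ gradient steps recover the missing factor $\sqrt d$.

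\section{Batched Step-or-Cut Algorithm}\label{sec:alg}
Fix $K$ and $\delta\in(0,1)$, and define
\begin{equation}\label{eq:D}
\ell_K=\log\frac{2K}\delta,\qquad D=\lceil d\log(32\kappa)+\ell_K\rceil .
\end{equation}
The method runs in phases, each of which halves a bound on the distance to $x^*$.

\textbf{Core Idea.} A phase maintains a truncated Gaussian weight function and queries its mean. A small pilot batch measures the gradient in the covariance norm. If the result is small, a fresh small batch is used to tilt the weights; we call this a \emph{step}. Otherwise the round is an \emph{alarm}. A random fraction of the alarms receive a large batch, which is used for a \emph{cut}. Sampling the alarms allows the pilot to be wrong in a constant fraction of the rounds. This keeps extra logarithms out of the leading error term.

The steps are continuous exponential weights with a Gaussian prior, which reduce to gradient descent when there is no truncation~\cite{HEK}. The cuts are shallow center-of-gravity cuts~\cite{Levin,Newman}. Exponential weights on a shrinking region were used for bandit problems in~\cite{BLE}, and the use of phases follows~\cite{GL}.

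A phase receives a center $y_0$, a radius $R$, an integer $N\ge10^6D$ and a sample budget $n>0$. Its parameters are
\begin{equation}\label{eq:par}
\varepsilon=\frac{\mu R^2}8,\quad \alpha=\frac D{R^2},\quad \gamma=\frac{\varepsilon}{1000}\sqrt{\frac ND},\quad W=20\gamma,\quad \eta=\frac{50D}{\varepsilon N},\quad p=\frac{1000D}N .
\end{equation}
In particular, $\gamma\ge\varepsilon$ and $\eta^2W^2=D/N$. Small batches have size $\lceil n/(4N)\rceil$, and large batches have size $\lceil n/(4000D)\rceil$.

\begin{algorithm}[t]
\caption{One phase of \texttt{Batched Step-or-Cut}}\label{alg}
\begin{algorithmic}[1]
\State $\omega_1(y)=\exp(-\alpha\norm{y-y_0}^2/2)\,\mathbf 1\{\norm{y-y_0}\le2R\}$
\For{$t=1,\dots,N$}
\State Let $x_t$ and $\Sigma_t$ be the mean and covariance of the density proportional to $\omega_t$
\State Average a small batch at $x_t$ to get $g'_t$, and then draw $b_t\sim\mathrm{Bernoulli}(p)$
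\If{$\norm{g'_t}_{\Sigma_t}\le W$}
\State Average a fresh small batch at $x_t$ to get $g_t$
\State $\omega_{t+1}(y)=\omega_t(y)\exp(-\eta\ip{g_t}{y-x_t})$ \Comment{step}
\ElsIf{$b_t=1$ and fewer than $2000D$ cuts have been made}
\State Average a large batch at $x_t$ to get $\hat g_t$
\State $\omega_{t+1}(y)=\omega_t(y)\,\mathbf 1\{\ip{\hat g_t}{y-x_t}\le\gamma\}$ \Comment{cut}
\Else
\State $\omega_{t+1}=\omega_t$
\EndIf
\EndFor
\State \Return the average of $x_t$ over the rounds with a step ($y_0$ if there are none)
\end{algorithmic}
\end{algorithm}

Each cut retains a neighborhood of $x_t$. Algorithm~\ref{alg} is therefore well defined, and Lemma~\ref{lem:lc} applies in every round. The schedule of the phases is given in the proof of Theorem~\ref{thm:upper}.

\section{Main Results and Analysis}
We first state the guarantee for one phase and derive the main theorem from it. The proof of the phase guarantee and the lower bound follow.

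\begin{lemma}[Key Technical Lemma]\label{lem:key}
Let Assumptions~\ref{a:smooth}--\ref{a:noise} hold. Algorithm~\ref{alg} always uses at most $2N$ batches and $n+2N$ samples. There is a universal $C_0$ such that, if $\norm{y_0-x^*}\le R$, $\ell\ge1$ and
\begin{equation}\label{eq:n}
n\ge\frac{C_0\sigma^2}{\mu\varepsilon}\Big(\ell+\frac{D^2\ell_K}N\Big),
\end{equation}
then its output $y$ satisfies $r(y)\le\varepsilon$, and hence $\norm{y-x^*}\le R/2$, with probability at least $1-e^{-\ell}-2Ne^{-\ell_K}$.
\end{lemma}

\begin{remark}
The first term in~\eqref{eq:n} pays for the steps and the second for the cuts. Increasing $N$ permits a wider margin $\gamma$, which makes the cuts cheaper. Once $N\ge D^2\ell_K$, they cost no more than the steps.
\end{remark}

\begin{theorem}[Strongly Convex Objective, \texttt{Batched Step-or-Cut}]\label{thm:upper}
Let Assumptions~\ref{a:smooth}--\ref{a:noise} hold, let $\delta\in(0,1)$, and suppose that $T\ge K\ge C_1D$, where $C_1=10^8$ and $D$ is given by~\eqref{eq:D}. Then \texttt{Batched Step-or-Cut} is a $(K,T)$-batched method, and with probability at least $1-\delta$,
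\begin{equation}\label{eq:main}
r^{(K)}\le32\kappa^2\exp\Big(-\frac K{C_1D}\Big)r^{(0)}+\frac{C\sigma^2}{\mu T}\Big(\log\frac2\delta+\frac{D^2\ell_K}K\Big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Schedule.} Run $S=\lfloor K/(C_1D)\rfloor$ phases, indexed in decreasing order by $i=S-1,\dots,0$. The first is centered at $x^{(0)}$, and each later phase is centered at the preceding output. Set
\[
N_i=\big\lceil\max\{10^6D,\ 2^{-i/2}K/100\}\big\rceil,\qquad n_i=2^{-i/2}T/10,\qquad \ell^{(i)}=\log(2^{i+2}/\delta).
\]
Then $\sum_iN_i\le K/8$ and $\sum_in_i\le0.35\,T$. Before the first phase, average one batch of size $\lceil T/4\rceil$ at $x^{(0)}$ to get $g_0$. In total, we use at most $1+K/4\le K$ batches and at most $T/4+1+0.35\,T+K/4\le T$ samples.

\emph{Initial radius.} Let $\nu^2=4c_0\sigma^2(1+\log(4/\delta))/T$. By Lemma~\ref{lem:noise}, $\norm{g_0-\nabla f(x^{(0)})}\le\nu$ with probability at least $1-\delta/4$. On this event, strong convexity gives
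\[
\norm{x^{(0)}-x^*}\le\norm{\nabla f(x^{(0)})}/\mu\le\bar R:=(\norm{g_0}+\nu)/\mu .
\]

\emph{Targets.} Since $\ell^{(i)}\le2^{i+1}\log(2/\delta)$, there is a universal $C_2$ such that, for all $i$,
\[
\frac{C_0\sigma^2}{\mu n_i}\Big(\ell^{(i)}+\frac{D^2\ell_K}{N_i}\Big)\le4^i\bar\varepsilon,\qquad
\bar\varepsilon:=\frac{C_2\sigma^2}{\mu T}\Big(\log\frac2\delta+\frac{D^2\ell_K}K\Big).
\]
Put $\varepsilon_0=\max\{\bar\varepsilon,\,4^{1-S}\mu\bar R^2/8\}$, and give phase $i$ the radius $R_i=2^i\sqrt{8\varepsilon_0/\mu}$. Its target in~\eqref{eq:par} is then $4^i\varepsilon_0$, so~\eqref{eq:n} holds. Also $R_{S-1}\ge\bar R$. Applying Lemma~\ref{lem:key} conditionally to each phase gives $r^{(K)}\le\varepsilon_0$, except with probability at most $\delta/4+\delta/2+\delta/8<\delta$.

\emph{Size of $\varepsilon_0$.} Let $a=\norm{x^{(0)}-x^*}$. Move a distance $z>0$ from $x^{(0)}$ along its subgradient. Convexity and Assumption~\ref{a:smooth} give $z\norm{\nabla f(x^{(0)})}\le L(a+z)^2/2$. Letting $z\to a$ yields $\norm{\nabla f(x^{(0)})}^2\le4L^2a^2\le8L^2r^{(0)}/\mu$. Therefore
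\[
\frac{\mu\bar R^2}8\le\frac{(\norm{\nabla f(x^{(0)})}+2\nu)^2}{8\mu}\le2\kappa^2r^{(0)}+\frac{\nu^2}\mu .
\]
The claim follows because $4^{1-S}\le\min\{1,16e^{-K/(C_1D)}\}$.
\end{proof}

We record three comments on Theorem~\ref{thm:upper}.

$\bullet$ \textit{Optimal Error.} With $K=\tO(d^2)$, the bound becomes $r^{(0)}/T+C\sigma^2\log(2/\delta)/(\mu T)$. For small $\delta$, the noise term has the order needed to estimate a one-dimensional Gaussian mean, which is the special case $f(x)=\mu(x-x^*)^2/2$.

$\bullet$ \textit{Sample Complexity.} The result is also an improvement when updates are free. Taking $K=T$, accuracy $\varepsilon$ costs
\[
\mathcal O\Big(\frac{\sigma^2\log(2/\delta)}{\mu\varepsilon}\Big)+\tO\Big(d+\frac{d\sigma}{\sqrt{\mu\varepsilon}}\Big)
\]
samples. Acceleration needs $\tO(\sqrt\kappa+\sigma^2/(\mu\varepsilon))$, and mini-batched cuts need $\tO(d+d\sigma^2/(\mu\varepsilon))$.

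$\bullet$ \textit{Requirements.} Unlike \texttt{Batched SGD}, the method takes $\sigma$ and $\delta$ as inputs, varies its batch size, and ends with an averaging update. It also uses exact moments of truncated Gaussians. We count samples and updates, and we do not bound the cost of computing these moments. The constants have not been optimized.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:key}.}
Each round uses at most two batches. Before rounding up, the small batches contain at most $n/2$ samples in total, and so do the large ones. This gives the resource bounds.

Let $\zeta'_t,\zeta_t,\hat\zeta_t$ be the errors of $g'_t,g_t,\hat g_t$, taken to be zero for batches that are not drawn. Let $\mathcal S$ be the set of rounds with a step. Call an alarm \emph{true} if $\norm{\nabla f(x_t)}_{\Sigma_t}\ge W/2$, and \emph{false} otherwise. Let $A_t$ be the indicator of a true alarm in round $t$.

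\emph{Step 1: A good event.} We claim that, with the stated probability,
\begin{gather}
\sum_t\big(\norm{\zeta_t}^2+\norm{\zeta'_t}^2\big)\le\frac{\alpha W^2N}{16},\qquad
\eta\sum_{t\in\mathcal S}\ip{\zeta_t}{x^*-x_t}\le D,\qquad
\max_t\norm{\hat\zeta_t}\le\frac\gamma{8R},\label{eq:good}\\
\sum_tb_t\le2000D,\qquad \sum_tA_tb_t\ge\frac p2\sum_tA_t-D.\label{eq:coins}
\end{gather}
We apply Lemma~\ref{lem:noise} three times. Small batches have $s^2\le4c_0\sigma^2N/n$.
\begin{itemize}
\item Except with probability $e^{-D}$, the first sum in~\eqref{eq:good} is at most $3Ns^2$. Here $\alpha W^2=\mu\varepsilon N/20000$.
\item We have $\norm{x_t-x^*}\le3R$. Except with probability $e^{-\ell}$, the second quantity is therefore at most $6\eta Rs\sqrt{N\ell}\le300D\sqrt{32c_0\sigma^2\ell/(\mu\varepsilon n)}$.
\item Except with probability $Ne^{-\ell_K}$, every $\norm{\hat\zeta_t}^2$ is at most $4000c_0\sigma^2D(1+\ell_K)/n$. Here $\gamma^2/R^2=\mu\varepsilon N/(8\cdot10^6D)$.
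\end{itemize}
Thus~\eqref{eq:n} implies~\eqref{eq:good} when $C_0$ is large enough.

For the coins, $\E\exp(\sum_tb_t)\le\exp(1000(e-1)D)$. Moreover, $A_t$ is determined before $b_t$, so the conditional mean of $e^{-A_tb_t}$ is at most $e^{-pA_t/2}$. By Markov's inequality, each part of~\eqref{eq:coins} fails with probability at most $e^{-D}$. The total failure probability is at most $e^{-\ell}+(N+3)e^{-\ell_K}$, as claimed. From now on, assume~\eqref{eq:good} and~\eqref{eq:coins}. In particular, the limit on the number of cuts never prevents a cut.

\emph{Step 2: Weight remains near the optimum.} Let $Z_t=\int\omega_t$, and let $Q$ be the ball of radius $R/\sqrt{8\kappa}$ around $x^*$. This ball lies in the support of $\omega_1$, and $r\le\varepsilon/2$ on it. For $y\in Q$ and any cut,
\[
\ip{\hat g_t}{y-x_t}\le f(y)-f(x_t)+4R\norm{\hat\zeta_t}\le\varepsilon/2+\gamma/2\le\gamma .
\]
Hence no point of $Q$ is removed. Since $\omega_1\ge e^{-2D}$ on $Q$, Jensen's inequality for the uniform distribution on $Q$ gives
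\[
Z_{N+1}\ge e^{-2D}\,\mathrm{vol}(Q)\exp\Big(\eta\sum_{t\in\mathcal S}\ip{g_t}{x_t-x^*}\Big).
\]
Also, $Z_1\le(32\kappa)^{d/2}\mathrm{vol}(Q)\le e^D\mathrm{vol}(Q)$. Convexity and~\eqref{eq:good} now yield
\begin{equation}\label{eq:Zlow}
\log(Z_{N+1}/Z_1)\ge\eta\sum_{t\in\mathcal S}r(x_t)-4D .
\end{equation}

\emph{Step 3: Steps add little weight, and cuts remove it.} Let $\Lambda_t$ be the convex function of Lemma~\ref{lem:lc} in round $t$. In a step, $g_t=g'_t+\zeta_t-\zeta'_t$ and $\norm{2\eta g'_t}_{\Sigma_t}\le2\sqrt{D/N}\le1/2$. Parts (a) and (b) of that lemma give
\[
\log\frac{Z_{t+1}}{Z_t}=\Lambda_t(\eta g_t)\le\frac{\Lambda_t(2\eta g'_t)+\Lambda_t(2\eta(\zeta_t-\zeta'_t))}2\le\frac{12D}N+\frac{2\eta^2}\alpha\big(\norm{\zeta_t}^2+\norm{\zeta'_t}^2\big).
\]
By~\eqref{eq:good}, these terms sum to at most $13D$. No other round increases $Z_t$. If $A_tb_t=1$, then a cut is made and
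\[
\norm{\hat g_t}_{\Sigma_t}\ge W/2-R\norm{\hat\zeta_t}\ge8\gamma .
\]
By part (c), this cut lowers $\log Z_t$ by at least $1/5$. Combining these facts with~\eqref{eq:Zlow} gives
\begin{equation}\label{eq:pot}
\eta\sum_{t\in\mathcal S}r(x_t)+\frac15\sum_tA_tb_t\le17D .
\end{equation}

\emph{Step 4: At least half of the rounds are steps.} Both terms on the left of~\eqref{eq:pot} are nonnegative. Hence $\sum_tA_tb_t\le85D$, and~\eqref{eq:coins} bounds the number of true alarms by $172D/p<N/4$. A false alarm has $\norm{\zeta'_t}_{\Sigma_t}>W/2$, and so $\norm{\zeta'_t}^2>\alpha W^2/4$. By~\eqref{eq:good}, there are at most $N/4$ false alarms. Thus $|\mathcal S|\ge N/2$. Convexity and~\eqref{eq:pot} give $r(y)\le34D/(\eta N)\le\varepsilon$. \qed

\medskip
The next result improves~\eqref{eq:source} in every dimension. Its $\sqrt\kappa$ branch uses Lan's accelerated method~\cite{Lan} and is not new in substance. We include the short argument to obtain the stated dependence on $\delta$.

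\begin{corollary}[Smooth Objective]\label{cor:main}
Let $f$ be $L$-smooth, and let Assumptions~\ref{a:sc} and~\ref{a:noise} hold. There is $K=\tO(\min\{\sqrt\kappa,d^2\})$ such that, if $T\ge K$, a $(K,T)$-batched method satisfies, with probability at least $1-\delta$,
\[
r^{(K)}\le\frac{r^{(0)}}T+\frac{C\sigma^2}{\mu T}\log\frac2\delta .
\]
\end{corollary}
\begin{proof}
For the $d^2$ branch, apply Theorem~\ref{thm:upper} with $K=\lceil C(d\log(32\kappa)+\log(2T/\delta))^2\log(2T/\delta)\rceil$.

For the other branch, replace each phase by $N=\lceil8\sqrt\kappa\rceil$ accelerated steps with batch size $\lceil n/N\rceil$. Let $\Pi$ project onto the ball of radius $R$ around $y_0$. With $z_0=y_0$, $\theta_t=2/(t+1)$ and $\lambda=\mu N^2/32\ge2L$, set
\[
x_t=(1-\theta_t)y_{t-1}+\theta_tz_{t-1},\quad z_t=\Pi\Big(z_{t-1}-\frac{t\,g_t}{2\lambda}\Big),\quad y_t=(1-\theta_t)y_{t-1}+\theta_tz_t,
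\]
where $g_t=\nabla f(x_t)+\zeta_t$ is the batch average. Smoothness and convexity give
\[
\frac{t(t+1)}4r(y_t)-\frac{t(t-1)}4r(y_{t-1})\le\frac t2\ip{\nabla f(x_t)}{z_t-x^*}+\frac L2\norm{z_t-z_{t-1}}^2 .
\]
By the projection inequality and Young's inequality, the right side is at most
\[
\frac\lambda2\big(\norm{z_{t-1}-x^*}^2-\norm{z_t-x^*}^2\big)+\frac t2\ip{\zeta_t}{x^*-z_{t-1}}+\frac{t^2\norm{\zeta_t}^2}{4\lambda}.
\]
Sum over $t$ and apply Lemma~\ref{lem:noise} with $z=2\ell$. With probability at least $1-e^{-\ell}$,
\[
r(y_N)\le\varepsilon/2+CR\sigma\sqrt{\ell/n}+C\sigma^2\ell/(\mu n).
\]
This is at most $\varepsilon$ if $n\ge C_0\sigma^2\ell/(\mu\varepsilon)$, after enlarging $C_0$. Now repeat the proof of Theorem~\ref{thm:upper} with $S=\lceil\log_4(8\kappa^2T)\rceil$, $N_i=N$ and $K=8SN$, omitting the terms that contain $D$.
\end{proof}

We next show that a number of updates nearly linear in $d$ cannot suffice.

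\begin{theorem}[Lower Bound for Batched Methods]\label{thm:lower}
There are universal $c,d_0>0$ with the following property. Let $d\ge d_0$, $d\le K\le d^{8/7}$, $T\ge K$ and $\mu,\sigma>0$, and put
\[
\varepsilon=\frac{c\,\sigma^2}{\mu T}\cdot\frac{d^8}{(K\log d)^7}.
\]
For every $(K,T)$-batched method started at $0$, there is an instance satisfying Assumptions~\ref{a:smooth}--\ref{a:noise}, with $\kappa=d^3$ and $r^{(0)}\le d\varepsilon$, on which $r^{(K)}>\varepsilon$ with probability at least $1/2$.
\end{theorem}

The proof hides a chain of $k$ directions inside a narrow valley, whose orientation is masked by the noise. Each advance along the chain requires locating the valley again, at a cost of about $d/\log d$ batches. Randomly rotated chains are standard~\cite{NY,WS}. Taking the maximum of a chain and an $\ell_\infty$ barrier is an idea from the memory lower bound of~\cite{MSSV}.

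\begin{proof}
\emph{Step 1: The instance.} Define
\[
k=1+\Big\lceil\frac{8K\log(3d)}d\Big\rceil,\qquad m=40000k^4,\qquad q=d-m,\qquad R=2k^{3/2},\qquad\mu_0=\frac1{8R^2}.
\]
For large $d$, we have $q\ge d/2$. Write $x=(u,v)\in\R^m\times\R^q$. Let $w_1,\dots,w_k$ be a uniformly random orthonormal system in $\R^m$. Independently, let $B\in\R^{q\times m}$ have independent $\mathcal N(0,25)$ entries, and denote its rows by $B_i$. Set
\begin{gather*}
\varphi_1(u)=2k-\ip{w_1}u,\qquad \varphi_j(u)=\ip{w_{j-1}-w_j}u\quad(2\le j\le k),\\
F_0(x)=\max\Big\{\norm{5d\,v-Bu}_\infty,\ 4(\norm u-R),\ \max_j\varphi_j(u)\Big\},\qquad F(x)=F_0(x)+\mu_0\norm x^2 .
\end{gather*}
Let $x^*$ minimize $F$, and write $F^*=F(x^*)$. The objective is
\[
f(x)=\max\Big\{F(x),\ F^*+\frac14+\frac{\mu_0}2\norm{x-x^*}^2\Big\}.
\]
It is $\mu_0$-strongly convex, with minimum $F^*+1/4$ at $x^*$. The oracle adds $\mathcal N(0,\tau^2I_m)$ noise to the $u$-part of a subgradient, where $\tau^2=50T/q$. Since $(1-1/(2m))^{-m/2}\le e$, Assumption~\ref{a:noise} holds with proxy $\sigma_0^2=4m\tau^2$.

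Call $B$ \emph{regular} if its Frobenius norm is at most $5d$. By Markov's inequality, this has probability at least $3/4$. Suppose that $B$ is regular. Then $F_0$ is $G$-Lipschitz with $G=8d$. It vanishes at $u=2k\sum_jw_j$, $v=Bu/(5d)$, a point of norm at most $\sqrt2R$. Hence $F^*\le1/4$. Optimality gives $2\mu_0\norm{x^*}\le G$, so with $a=\norm{x-x^*}$,
\[
F(x)-F^*\le2Ga+\mu_0a^2\le\tfrac14+(4G^2+\mu_0)a^2 .
\]
Thus Assumption~\ref{a:smooth} holds with condition number $2+8G^2/\mu_0$, which is at most $d^3$ for large $d$.

Call $x$ \emph{solved} if $F_0(x)\le1$. For regular $B$, every point with $r(x)\le1/2$ is solved. Since $F(x)-F^*\ge\mu_0a^2$, the second term defining $f$ can be active only where $F\le F^*+1/2\le3/4$. Therefore $f=F$ near every unsolved point. In particular, $r(0)\le F(0)=2k$.

The function $F_0$ is a maximum of $2q+1+k\le3d$ pieces: the signed rows, the norm term and the chain pieces. The \emph{label} of $x$ is the first maximizing piece in a fixed order. ``Chain label $j$'' refers to $\varphi_j$. As the subgradient of $F$, we choose $2\mu_0x$ plus the gradient of the labeled piece, and we make the same choice for $f$ at unsolved points.

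Runs on $f$ and on $F$ then agree through the choice of the first solved point, so it suffices to study the run on $F$. Fix the method's private randomness, and pad the run with empty batches if necessary. Denote the query points by $x_t=(u_t,v_t)$ for $t\le K$, and the output by $x_{K+1}$. We show, without conditioning on regularity, that the probability of any $x_t$ being solved tends to zero as $d\to\infty$.

\emph{Step 2: Progress requires $k$ distinct directions.} For $j\le k$, define \emph{run $j$} by deleting $\varphi_j,\dots,\varphi_k$ from $F_0$ and keeping the same noise. This run does not involve $w_j,\dots,w_k$. It agrees with the actual run through the choice of $x_t$, provided that no chain label $\ge j$ has occurred before time $t$.

In run $j$, let $V_{j,t}$ be the span of $u_t$ and the $u$-parts of the queries at which the chain labels $1,\dots,j-1$ first occur, if they do. Its dimension is at most $k$. Given $B$, the noise and $w_1,\dots,w_{j-1}$, the vector $w_j$ is uniform on the unit sphere of a subspace $E$ of dimension at least $m/2$.

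For a fixed $k$-dimensional subspace of $E$, the squared projection of $w_j$ exceeds $8k/\dim E$ with probability at most $\exp(k(1-8+\log8)/2)\le e^{-2k}$~\cite[Lemma 2.2]{DG}. Apply this to a subspace containing the projection of $V_{j,t}$ onto $E$, and note that $16k/m\le(24R)^{-2}$. Writing $P_V$ for orthogonal projection, we obtain
\begin{equation}\label{eq:hidden}
\norm{P_{V_{j,t}}w_j}\le\frac1{24R}\qquad\text{for all }j\le k,\ t\le K+1,
\end{equation}
except with probability $k(K+1)e^{-2k}=o(1)$.

Assume~\eqref{eq:hidden}, and suppose that $t^*$ is the first solved time in the actual run. Every solved point has $\norm u\le3R$. So does every point with a chain label, because there $4(\norm u-R)\le2k+2\norm u$. At any such query,
\begin{equation}\label{eq:small}
|\ip{w_j}{u_t}|\le1/8\quad\text{if no chain label $\ge j$ has occurred before time $t$.}
\end{equation}
Summing the inequalities $\varphi_j(u_{t^*})\le1$ gives $\ip{w_k}{u_{t^*}}\ge k$. Thus label $k$ occurs before $t^*$. Before $t^*$, a query with chain label $j\ge2$ has $\varphi_j>1$. By~\eqref{eq:small}, it must be preceded by a chain label $\ge j-1$. The chain labels therefore first occur in order, at times $t_1<\dots<t_k\le K$.

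For $j\ge2$, let $\Delta_j$ be the distance from $u_{t_j}$ to $\mathrm{span}(u_{t_1},\dots,u_{t_{j-1}})$. This span equals $V:=V_{j-1,t_{j-1}}$. By~\eqref{eq:hidden} and~\eqref{eq:small},
\[
\Delta_j\ge\ip{w_{j-1}}{u_{t_j}-P_Vu_{t_j}}\ge\varphi_j(u_{t_j})-\tfrac18-\tfrac18\ge\tfrac34\varphi_j(u_{t_j}).
\]
Since $\varphi_j$ is the maximizing piece at time $t_j$, it follows that
\begin{equation}\label{eq:predict}
\Delta_j>0\quad\text{and}\quad\norm{5d\,v_{t_j}-Bu_{t_j}}_\infty\le\tfrac43\Delta_j\qquad(2\le j\le k).
\end{equation}

\emph{Step 3: These predictions of $Bu$ are unlikely.} Fix a sequence of $K$ labels in which all the chain labels occur, with first occurrences in order. This fixes $t_1,\dots,t_k$. Consider the \emph{scripted run} in which the oracle answers batch $t$ using the prescribed piece, whether or not that piece is maximal. (For the norm term at $u=0$, use the zero vector.) The scripted run equals the actual run whenever the actual labels match the script.

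Condition on $w_1,\dots,w_k$. In the scripted run, $B$ affects the observations only through samples of the form $\pm B_i+\mathcal N(0,\tau^2I_m)$. Let $N_i$ be the number of such samples of row $i$. The likelihood factorizes over the rows, even though the batch sizes are adaptive. Given all observations, the rows are therefore independent Gaussians with covariances $(1/25+N_i/\tau^2)^{-1}I_m$, and all query points are fixed.

Since $\sum_iN_i\le T$, at least $q/2$ rows have $N_i\le2T/q$, and hence variance at least $25/2$ in each direction. Fix such a row, and condition also on $\ip{B_i}{u_{t_1}},\dots,\ip{B_i}{u_{t_{j-1}}}$. Then $\ip{B_i}{u_{t_j}}$ is Gaussian with variance at least $25\Delta_j^2/2$. If $\Delta_j>0$, it falls in a given interval of length $8\Delta_j/3$ with probability at most $8/(15\sqrt\pi)<1/e$.

Consequently,~\eqref{eq:predict} has probability at most $e^{-(k-1)q/2}\le(3d)^{-2K}$ in each scripted run. There are at most $(3d)^K$ scripts, so its probability in the actual run is at most $(3d)^{-K}$.

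\emph{Step 4: Rescaling.} By Steps 2 and 3, a solved point is reached with probability $o(1)$. Average over the method's randomness, and recall that $B$ is regular with probability at least $3/4$. For large $d$, some instance with regular $B$ therefore has $r^{(K)}>1/2$ with probability at least $1/2$.

Replace $f(x)$ by $\beta f(\beta'x)$ and scale the oracle accordingly, choosing $\beta,\beta'>0$ so that $\mu_0,\sigma_0$ become $\mu,\sigma$. The condition number is unchanged, and the gap $1/2$ becomes
\[
\varepsilon'=\frac{\mu_0}{2\sigma_0^2}\cdot\frac{\sigma^2}\mu=\frac q{12800\,k^3m}\cdot\frac{\sigma^2}{\mu T}.
\]
Since $k=\Theta(K\log d/d)$, we can choose $c$ so that $\varepsilon\le\varepsilon'\le C\varepsilon$. Finally, $r^{(0)}\le4k\varepsilon'\le d\varepsilon$ for large $d$.
\end{proof}

\textbf{Main Takeaways.} When $K$ exceeds $d$ only by logarithmic factors, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to logarithms, and the noise term is $d\sigma^2/(\mu T)$. Removing the factor $d$ requires $\tilde\Omega(d^{8/7})$ updates. The hard functions satisfy Assumption~\ref{a:smooth} but are not differentiable. We do not claim this lower bound for globally smooth functions with $\kappa$ polynomial in $d$.

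\begin{remark}[The Question of~\cite{MOSZ}]
Steps 2 and 3 apply unchanged to $F_0$, because the term $2\mu_0x$ is known to the method. For regular $B$, the function $F_0$ is convex and $8d$-Lipschitz, and it attains its minimum $0$ at a point of norm at most $\sqrt2R$. Take $K=T=\lfloor d^{9/8}\rfloor$, so that every sample may be taken at a new point. The noise variance is at most $\sigma_0^2$, and
\[
d+\sigma_0^2R^2=\mathcal O(d+k^7T/d)=\mathcal O(d\log^7d).
\]
Yet $\lfloor d^{9/8}\rfloor$ queries do not suffice to reach accuracy $1$. Hence no method has complexity $\tO(d+\sigma^2R^2/\varepsilon^2)$ under a variance bound, even for additive Gaussian noise.
\end{remark}

\section{Extension to the Federated Setting}
Each batch is taken at a single point, so it can be collected in one round of communication.

\subsection{Problem Formulation}
As in~\cite{ZHM}, a server and $M$ agents minimize $f=\frac1M\sum_if_i$. Each agent may draw $T$ samples from an oracle satisfying Assumption~\ref{a:noise} for its own $f_i$, and the agents' samples are independent. Convexity and smoothness are required only of $f$.

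\subsection{Batched Step-or-Cut for Federated Learning}
The server runs the method. To obtain a batch, it broadcasts the query point and the batch size. Each agent returns the average of that many local stochastic gradients, and the server averages the replies. Thus each agent sends one vector per round and makes no local updates.

\subsection{Results and Analysis}
\begin{theorem}[Strongly Convex Objective, Federated Setting]\label{thm:fl}
Let $f$ satisfy Assumptions~\ref{a:smooth} and~\ref{a:sc}. There is $K=\tO(d^2)$ such that, if $T\ge K$, then after at most $K$ rounds, with probability at least $1-\delta$,
\[
r^{(K)}\le\frac{r^{(0)}}{MT}+\frac{C\sigma^2}{\mu MT}\log\frac2\delta .
\]
If $f$ is $L$-smooth, then $K=\tO(\min\{\sqrt\kappa,d^2\})$ rounds suffice.
\end{theorem}
\begin{proof}
The average of one sample from each agent is unbiased for $\nabla f$. By Lemma~\ref{lem:noise}, it satisfies Assumption~\ref{a:noise} with proxy $c_0\sigma^2/M$. Each round supplies one batch from this oracle. Apply Theorem~\ref{thm:upper} with $K\ge\max\{C_1D\log(32\kappa^2MT),\,D^2\ell_K\}$. For the accelerated branch, use the proof of Corollary~\ref{cor:main} with $S=\lceil\log_4(8\kappa^2MT)\rceil$.
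\end{proof}

The bound has a linear speedup and no heterogeneity term, as in~\cite[Theorem 3]{ZHM}. That result uses $4\kappa\log(MT)$ rounds, and accelerated mini-batch SGD uses $\tO(\sqrt\kappa)$ rounds~\cite{WPS}. Theorem~\ref{thm:fl} improves on both once $\kappa$ exceeds $d^4$ by logarithmic factors.

\section{Conclusion}
Combining inexpensive gradient steps with a few conservative cuts gives the optimal high-probability error after $\tO(d^2)$ updates, with only polylogarithmic dependence on the condition number. Under smoothness at the optimum, noise forces the number of updates to be superlinear in $d$. The correct exponent lies between $8/7$ and $2$, and we have not determined it. It also remains open whether global smoothness permits a nearly linear number of updates.

\end{document}
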